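\documentclass[11pt]{article}
\usepackage{hyperref,fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathop{\mathbf{E}}\nolimits}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\infl}{\mathsf{Inf}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\title{Approximate Certificates for Self-Bounding Functions\\ and the Isoperimetric Conjecture of Kahn and Kalai}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study non-negative functions on $\zo^n$ whose total $\ell_1$ influence is at most $a$ times their mean. This class contains all $a$-self-bounding functions. Junta theorems describe such functions using exponentially many variables in $a$. We show that $O_\eps(a)$ variables suffice if one accepts a multiplicative loss of $e^{\eps a}$.

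Our main result concerns monotone sets $A$ under the $p$-biased measure, for arbitrary $p$. If a random point of $A$ has $a$ pivotal coordinates on average, then setting some $2^{O(1/\eps^3)}a$ coordinates to $1$ raises the measure of $A$ to at least $e^{-\eps a}$. This proves the isoperimetric conjecture of Kahn and Kalai (2007) in a stronger form. They asked for a restriction that increases the measure $\mu$ by a factor $1+\delta$. We obtain one that increases it to $\mu^{\eta}$, for any fixed $\eta>0$. For the uniform distribution we prove a version for arbitrary non-negative functions, which provides such a restriction at a typical point. The linear dependence on $a$ is optimal, and an exponential dependence on $1/\eps$ is necessary.
\end{abstract}

\section{Introduction}

A function $f:\zo^n\to\RR_+$ is $a$-self-bounding if, at every point $x$, the decreases of $f$ along the $n$ edges at $x$ sum to at most $a f(x)$ \cite{BLM00}. The standard examples have short certificates. For instance, a DNF formula of width $a$ is $a$-self-bounding. Feldman, Kothari and Vondr\'ak \cite{FKV} asked whether all Boolean $a$-self-bounding functions are of this form, and observed that they are not. They also proved two facts that point towards an approximate converse. A bounded $a$-self-bounding function is $\eps$-close in $\ell_1$ to a function of $2^{\tilde O(a/\eps)}$ variables, and (for $n\ge4a$) its mean is at least $3^{-a}$ times its maximum.

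There is a wide gap between these two facts. When the mean of $f$ is exponentially small in $a$, additive approximation is informative only with juntas of at least exponential size. Yet the basic example of such a function, a conjunction, is explained by $a$ variables. The question is whether $O(a)$ variables always account for most of the exponent.

Kahn and Kalai \cite{KK07} posed this question for monotone sets, under an averaged hypothesis and for every bias. Identify $x\in\zo^n$ with a subset of $[n]$, and let $\mu_p$ be the product measure with marginals $p$. For a nonempty monotone set $A$, call $j\in x$ \emph{pivotal} for $x\in A$ if $x\setminus\{j\}\notin A$. Let $a_p(A)$ be the expected number of pivotal elements of $x\sim\mu_p$ conditioned on $A$. By Russo's formula,
\[
a_p(A)=\frac{p}{\mu_p(A)}\cdot\frac{d\mu_p(A)}{dp}.
\]
The edge-isoperimetric inequality says that $a_p(A)\ge \ln(1/\mu_p(A))/\ln(1/p)$. Write $\mu_p(A\mid W)$ for the probability of $A$ given $W\subseteq x$.

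\medskip\noindent
\textbf{Conjecture} (\cite[Conj.~4.1(a)]{KK07}; see also \cite{KLLM24}).
\emph{For every $C$ there are $L,\delta>0$ such that the following holds for all $n$ and $p$. If $A$ is monotone, $0<\mu_p(A)<1$ and $a_p(A)\le C\ln(1/\mu_p(A))$, then some $W$ with $|W|\le L\ln(1/\mu_p(A))$ satisfies $\mu_p(A\mid W)\ge(1+\delta)\mu_p(A)$.}
\medskip

This is a different statement from the expectation-threshold conjecture of the same paper. To our knowledge it was open even for $p=1/2$.

\subsection{Our results}

Throughout, $\eps\in(0,1/2]$, and all constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\paragraph{Structural results:} Our main theorem is the following.

\begin{theorem}\label{th:main}
Let $p\in(0,1)$, let $A\subseteq\zo^n$ be nonempty and monotone, and let $a=a_p(A)$. There is a set $W\subseteq[n]$ such that
\[
|W|\le 2^{O(1/\eps^3)}\cdot a\qquad\text{and}\qquad \mu_p(A\mid W)\ge e^{-\eps a}.
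\]
\end{theorem}

Keevash, Lifshitz, Long and Minzer \cite{KLLM24} obtained $|W|\le C_0a$ and $\mu_p(A\mid W)\ge e^{-C_0a}$ for a large absolute constant $C_0$. This guarantees an increase in measure only when the constant $C$ of the conjecture is below $1/C_0$. Theorem~\ref{th:main} makes the constant in the exponent arbitrarily small while $|W|$ stays linear in $a$.

For the uniform distribution the function need not be monotone or Boolean, and the restriction can be taken through a typical point. Write $f_J(x)$ for the average of $f$ over the points that agree with $x$ on $J$.

\begin{theorem}\label{th:uniform}
Let $f:\zo^n\to\RR_+$ be nonzero with $\infl^1(f)\le a\|f\|_1$, and let $X$ be drawn with probability proportional to $f$. There is a random set $J\subseteq[n]$, jointly distributed with $X$, such that
\[
\E|J|\le 2^{O(1/\eps^3)}\cdot a\qquad\text{and}\qquad \E\ln\frac{f(X)}{f_J(X)}\le\eps a .
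\]
Further, the mutual information between $J$ and $X$ is $O(a)$.
\end{theorem}

In this sense every $a$-self-bounding function has approximate certificates of size $O_\eps(a)$.

Both proofs start from the same idea. After slight smoothing, a random point of the function has $O_\eps(a)$ coordinates that are noticeably biased given the others. The remaining biases have small squared sum. If the noticeable coordinates formed a fixed set, we could restrict them and finish with a log-Sobolev inequality. However, this set depends on the point, and conditioning on it creates new biases. We therefore reveal only a small random sample of it. The sample creates little new bias, and a chain-rule argument shows that it makes the rest of the set predictable.

For small $p$ this last step fails, since naming one coordinate can cost $\ln(1/p)$ nats or more. We then alternate the samples with \emph{planting steps}, which select subsets of the point according to a maximum-likelihood mixture of conjunctions. These steps absorb the dependence on $p$. They can only bias the unselected coordinates towards $0$, which is harmless for a monotone set.

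\paragraph{Applications:} The conjecture follows, with a much larger increase in measure.

\begin{corollary}\label{cor:kk}
Let $C\ge1$ and $\eta\in(0,1)$. Let $A$ be monotone with $\mu=\mu_p(A)\in(0,1)$ and $a_p(A)\le C\ln(1/\mu)$. Then some $W$ with $|W|\le 2^{O(C^3/\eta^3)}\ln(1/\mu)$ satisfies $\mu_p(A\mid W)\ge\mu^{\eta}$. In particular, the conjecture of Kahn and Kalai holds.
\end{corollary}

Section~\ref{sec:applications} also gives a covering theorem for arbitrary sets with small edge boundary, and a sharp-threshold criterion for events of very small probability.

\paragraph{Lower bounds:} In both theorems, $2^{\Omega(1/\eps)}a$ coordinates can be necessary (Theorem~\ref{th:lower}). We leave open the correct power of $1/\eps$ in the exponent. We also leave open whether, for all $p$, the set $W$ can be found inside a typical point of $A$.

\subsection{Related work}

Friedgut \cite{Fri98} proved that Boolean functions of low total influence are close to juntas. Feldman and Vondr\'ak \cite{FV16} extended this to real-valued functions, and \cite{FKV} obtained nearly tight bounds in $\ell_1$. For small $p$ and bounded influence, structure theorems are due to Friedgut and Bourgain \cite{Fri99} and to Hatami \cite{Hat12}. See also \cite{FM26} on the recent proof of Friedgut's DNF conjecture. Hatami's theorem implies that a monotone set with bounded $a$ and measure bounded below has measure $1-\eta$ after a bounded restriction. Taking $\eps$ of order $\eta/a$ in Theorem~\ref{th:main} recovers this, with a weaker bound. Reaching measure $1-\eta$ can require exponentially many coordinates in $a$, so these results do not give the conjecture for small sets.

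For small sets under the uniform measure, Ellis \cite{Ell11}, Keevash and Long \cite{KeeL18}, and Keller and Lifshitz \cite{KelL18} proved stability theorems for the edge-isoperimetric inequality. Their conclusions are more precise than ours, but they are aimed at the range $a\le\log_2(1/\mu)+O(1)$. The conjecture allows a constant multiplicative slack.

The closest work is \cite{KLLM24}, discussed above. The fourth-moment bound in Lemma~\ref{lem:lsi} is a case of the global hypercontractivity developed there and sharpened by Keller, Lifshitz and Marcus \cite{KLM23}. We include its short proof. Conditioning on a small random sample to control correlations is the pinning method of Montanari \cite{Mon08} and Raghavendra and Tan \cite{RT12}. Related decompositions of measures appear in \cite{Eld20,Aus20}. Passing to a spread measure by fixing a subset is familiar from work on sunflowers \cite{ALWZ21}. Our version uses the optimality conditions for mixture likelihoods \cite{Lin83}.

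\section{Preliminaries}

\subsection{Self-bounding functions and influences}

Norms of functions refer to the uniform distribution, and $|\cdot|$ applied to a vector is its Euclidean norm. Let $x^j$ be $x$ with its $j$-th bit flipped. Put
\[
\infl^1_j(f)=\tfrac12\E|f(x)-f(x^j)|,\qquad \infl^1(f)=\sum_j\infl_j^1(f).
\]
The self-bounding condition is $\sum_j(f(x)-f(x^j))_+\le af(x)$ for all $x$. Averaging it gives $\infl^1(f)\le a\|f\|_1$. For the indicator of a set $A$, the ratio $\infl^1(f)/\|f\|_1$ is the average number of neighbors outside $A$ of a point of $A$.

\subsection{Entropy and energy on the Boolean cube}

Fix $q\in(0,1/2]$ and write $\mu=\mu_q$. We write $y-k$ for $y\setminus\{k\}$, which equals $y$ if $k\notin y$. A \emph{density} is a function $h\ge0$ with $\E_\mu h=1$, and $y\sim h$ means that $y$ has law $h\mu$. Its relative entropy is $\KL(h)=\E_\mu[h\ln h]\ge0$. By Jensen's inequality, every $G\ge0$ satisfies
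\begin{equation}\label{eq:gibbs}
\E_{y\sim h}\ln G(y)\le\ln\E_\mu G+\KL(h).
\end{equation}

\begin{definition}[Energy]
For $h\ge0$ let
\[
\En_k(h)=\E_\mu\big(\sqrt{h(y)}-\sqrt{h(y-k)}\big)^2,\qquad
\En^+_k(h)=\E_\mu\big(\sqrt{h(y)}-\sqrt{h(y-k)}\big)_+^2 .
\]
Let $\En(h)=\sum_k\En_k(h)$ and $\En^+(h)=\sum_k\En_k^+(h)$.
\end{definition}

These quantities are homogeneous of degree one in $h$. For $q=1/2$, the log-Sobolev inequality \cite{Gro75} states that $\KL(h)\le\En(h)$ for every density $h$. For numbers $s,s',t,t'\ge0$ we will use
\begin{equation}\label{eq:split}
\big(\sqrt{st}-\sqrt{s't'}\big)^2\le2t\big(\sqrt s-\sqrt{s'}\big)^2+2s'\big(\sqrt t-\sqrt{t'}\big)^2 .
\end{equation}
The squared Hellinger distance $d^2(P,P')=\sum_\ell(\sqrt{P(\ell)}-\sqrt{P'(\ell)})^2$ is subadditive over products. Finally, let $\phi(s,t)=s\ln(s/t)-s+t$. This function is non-negative and homogeneous of degree one.

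\section{Structural results}

\subsection{Sampling the biased coordinates}

We fix the parameters
\[
m=2n,\qquad \delta=\eps^2/m,\qquad M=\eps^{-2}\exp(1+\eps^{-3}).
\]
A \emph{probe} of a vector $b\in[-1,1]^n$ is a random label in $[n]\cup\{\bot\}$. It equals $j$ with probability $\delta b_j^2$, and $\bot$ with the remaining probability. We denote its law by $P_b$.

\begin{lemma}\label{lem:probe}
(a) For $i\le m$ we have $d^2(P_b^{\otimes i},P_{b'}^{\otimes i})\le2\eps^2|b-b'|^2$.

(b) For $s\in[0,1]$ and $\lambda\ge0$ we have $s^2e^{-M\lambda}\le\eps s+\eps^3\phi(s^2,\lambda)$.
\end{lemma}
\begin{proof}
(a) The labels in $[n]$ contribute at most $\delta|b-b'|^2$ to $d^2(P_b,P_{b'})$. So does $\bot$, because $\delta n\le1/2$ and $\sqrt{1-u^2}$ is $1$-Lipschitz on $[0,1/\sqrt2]$. Now use subadditivity.

(b) If $\lambda\le s^2\exp(-1-\eps^{-3})$, then $\phi(s^2,\lambda)\ge\eps^{-3}s^2$. Otherwise $M\lambda\ge s^2/\eps^2$, and $s^2e^{-s^2/\eps^2}\le\eps s$.
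\end{proof}

\subsection{Approximate certificates for the uniform distribution}

We first prove Theorem~\ref{th:uniform}, which shows the sampling argument in its simplest form. Here $q=1/2$, and we may assume $a>0$. For a random string $Y$ of $r$ bits, let $D(Y\mid Z)=r\ln2-H(Y\mid Z)$, with entropy measured in nats.

\begin{proof}[Proof of Theorem~\ref{th:uniform}]
\emph{Smoothing.} For $Q\subseteq[n]$ define a random vector $\beta^Q$ by
\[
\beta^Q_j=\E\big[(-1)^{X_j}\mid X_{Q-j}\big].
\]
Then $\E|\beta_j^Q|\le\E|\beta^{[n]}_j|=a_j$, where $a_j=\infl^1_j(f)/\|f\|_1$ and $\sum_ja_j\le a$. Orthogonality of martingale increments, applied to each $j$, gives
\[
V(Q):=\sum_{k\in Q}\E|\beta^Q-\beta^{Q-k}|^2=\sum_{k\in Q}\big(\E|\beta^Q|^2-\E|\beta^{Q-k}|^2\big).
\]
Let $Q$ contain each coordinate independently with probability $u$, and put $\Phi(u)=\E|\beta^Q|^2\in[0,a]$. Then $\E V(Q)=u\Phi'(u)$, which is at most $a/\eps$ for some $u\in[1-\eps,1]$. For this $u$ we also have $\E\sum_{j\notin Q}a_j\le\eps a$. So we can fix $Q$ with
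\[
V(Q)\le2a/\eps,\qquad \sum_{j\notin Q}a_j\le2\eps a .
\]
Write $\beta=\beta^Q$. This is a function of $X_Q$. Let $h$ be the density of $X_Q$.

\emph{The cost of probing.} Given $X$, draw independent probes $\ell_1,\ldots,\ell_m$ of $\beta$, and let $U_i=(\ell_1,\ldots,\ell_i)$. We claim that for every $i\le m$ and every set $J\subseteq Q$ determined by $U_i$,
\begin{equation}\label{eq:cost}
D(X_{Q\setminus J}\mid X_J,U_i)\le4\E\sum_{k\in Q\setminus J}\beta_k^2+16\eps a .
\end{equation}
Let $h_U(y)=h(y)P_{\beta(y)}^{\otimes i}(U)$. Apply the log-Sobolev inequality for each value of $(U_i,X_J)$. This bounds the left side by $\sum_U\sum_{k\in Q\setminus J(U)}\En_k(h_U)$.

Consider an edge $\{y,y'\}$ in direction $k$, with $s=h(y)\ge s'=h(y')$ and $s>0$. On this edge $|\beta_k|=(s-s')/(s+s')$, so $(\sqrt s-\sqrt{s'})^2\le2s\beta_k^2$. By \eqref{eq:split} and Lemma~\ref{lem:probe}(a), the edge contributes at most $2^{-|Q|}$ times
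\[
4s\beta_k^2\Pr[k\notin J\mid X_Q=y]+4\eps^2s'|\beta(y)-\beta(y')|^2 .
\]
The first terms sum to at most the first term of \eqref{eq:cost}. For the second terms use $s'\le2ss'/(s+s')$. Their sum over the edges in direction $k$ is then at most
\[
8\eps^2\E\big|\beta-\E[\beta\mid X_{Q-k}]\big|^2\le8\eps^2\E|\beta^Q-\beta^{Q-k}|^2,
\]
because $\beta^{Q-k}$ is a function of $X_{Q-k}$. Summing over $k$ proves \eqref{eq:cost}.

\emph{Prediction.} With $i=m$ and $J=\emptyset$, inequality \eqref{eq:cost} gives $I(U_m;X)\le D(X_Q\mid U_m)\le12a$. By the chain rule, some $i<m$ has $I(\ell_{i+1};X\mid U_i)\le12a/m$. Put $\lambda_j=\E[\beta_j^2\mid U_i]$. This mutual information is at least $\delta\E\sum_j\phi(\beta_j^2,\lambda_j)$, so
\[
\E\sum_j\phi(\beta_j^2,\lambda_j)\le12a/\eps^2 .
\]
Let $J=\{j\in Q:\lambda_j\ge1/M\}$. Then $\E|J|\le Ma$ and $I(J;X)\le12a$. By Lemma~\ref{lem:probe}(b),
\[
\E\sum_{j\in Q\setminus J}\beta_j^2\le e\cdot\E\sum_j\beta_j^2e^{-M\lambda_j}\le13e\,\eps a .
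\]
Hence the right side of \eqref{eq:cost} is $O(\eps a)$.

It remains to account for the coordinates outside $Q$. The probes depend on $X$ only through $X_Q$, and a sign with mean $s$ has entropy at least $\ln2-s^2$. Therefore
\[
D(X_{[n]\setminus Q}\mid X_Q,U_i)\le\sum_{j\notin Q}D(X_j\mid X_{[n]-j})\le\sum_{j\notin Q}a_j\le2\eps a .
\]
Altogether, $D(X_{[n]\setminus J}\mid X_J,U_i)=O(\eps a)$. Apply \eqref{eq:gibbs} with $G=f$, for each value of $(U_i,X_J)$. This gives $\E\ln(f(X)/f_J(X))=O(\eps a)$. Rescaling $\eps$ completes the proof.
\end{proof}

\subsection{A log-Sobolev inequality for spread densities}

From now on $q\in(0,1/2]$ is arbitrary. The log-Sobolev constant of $\mu_q$ grows as $\ln(1/q)$, but this loss disappears for the following densities.

\begin{definition}
A density $h$ is \emph{spread} if $\Pr_{y\sim h}[R\subseteq y]\le(8q)^{|R|}$ for every set $R$.
\end{definition}

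\begin{lemma}\label{lem:lsi}
Every spread density $h$ satisfies $\KL(h)\le6\En(h)$.
\end{lemma}
\begin{proof}
Let $\chi_k=(y_k-q)/\sqrt{q(1-q)}$ and $\chi_S=\prod_{k\in S}\chi_k$. Write $g=\sqrt h=\sum_S\hat g(S)\chi_S$, and let $T_\rho g=\sum_S\rho^{|S|}\hat g(S)\chi_S$ be the noise operator. We first show that $\E_\mu(T_{1/4}g)^4\le1$.

We have $\E\chi_k^4\le1/q$ and $|\E\chi_k^3|\le q^{-1/2}$. So any vectors $u,v$ in a Euclidean space satisfy
\[
\E|u+\chi_kv|^4\le|u|^4+6|u|^2|v|^2+\frac{4|u||v|^3}{\sqrt q}+\frac{|v|^4}{q}
\le\big(|u|^2+4|v|^2\big)^2+\frac3q|v|^4 .
\]
The first term on the right is the fourth power of the norm of the vector $(u,2v)$. We can therefore apply the inequality to one coordinate after another, and obtain
\begin{equation}\label{eq:four}
\E_\mu(T_{1/4}g)^4\le\sum_R\Big(\frac{3}{256q}\Big)^{|R|}\Big(\sum_{S\supseteq R}4^{-|S\setminus R|}\hat g(S)^2\Big)^2 .
\end{equation}
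For $z\subseteq R$, let $g_z$ be the restriction of $g$ to $y\cap R=z$. Since $h$ is spread, $\E g_z^2\le8^{|z|}(1-q)^{-|R\setminus z|}$. By Cauchy--Schwarz,
\[
\sum_{S\supseteq R}\hat g(S)^2=(q(1-q))^{|R|}\,\E\Big(\sum_{z\subseteq R}(-1)^{|R\setminus z|}g_z\Big)^2
\le(2q(1-q))^{|R|}\sum_{z\subseteq R}\E g_z^2\le(18q)^{|R|}.
\]
Use this for one factor of each square in \eqref{eq:four}. We get
\[
\E_\mu(T_{1/4}g)^4\le\sum_S\hat g(S)^2\Big(\frac14+\frac{54}{256}\Big)^{|S|}\le1 .
\]

Now let $g_t=T_{e^{-t}}g$, which is positive for $t>0$. Its evolution is governed by the Dirichlet form
\[
\mathcal D(u,v)=(1-q)\sum_k\E_\mu\big[(u(y)-u(y-k))(v(y)-v(y-k))\big].
\]
The elementary inequality $(r^2/s-r'^2/s')(s-s')\le(r-r')^2$, for $s,s'>0$, gives the standard bound
\[
\frac{d}{dt}\E_\mu[g^2\ln g_t]=-\mathcal D(g^2/g_t,g_t)\ge-\mathcal D(g,g)\ge-\En(h).
\]
Hence $\E_{y\sim h}\ln(T_{1/4}g/g)\ge-\En(h)\ln4$. By Jensen's inequality,
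\[
1\ge\E_{y\sim h}\big[h\cdot(T_{1/4}g/g)^4\big]\ge\exp\big(\KL(h)-4\En(h)\ln4\big).
\]
The lemma follows since $4\ln4<6$.
\end{proof}

\subsection{Decomposition into spread densities}

We next define the \emph{planting step} for a density $h$. Choose a probability distribution $w$ on subsets of $[n]$ that maximizes $\E_{y\sim h}\ln Z(y)$, where
\[
Z(y)=\sum_{R\subseteq y}w(R)(8q)^{-|R|}.
\]
The maximum exists by compactness. It is at least $0$, as the point mass at $\emptyset$ shows. In particular, $Z>0$ on the support of $h$. Given $y$, the step selects a set $R\subseteq y$ with probability
\[
\kappa_y(R)=w(R)(8q)^{-|R|}\one[R\subseteq y]/Z(y).
\]
If $Z(y)=0$, it selects $\emptyset$.

\begin{lemma}\label{lem:plant}
Let $y\sim h$ and $R\sim\kappa_y$. Let $h_R$ be the conditional density of $y\setminus R$ given $R$, on the cube indexed by $[n]\setminus R$.
\begin{enumerate}
\item[(a)] The set $R$ has law $w$, and $h_R$ is spread.
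\item[(b)] $\E\,\KL(h_R)=\KL(h)-\E\ln Z(y)-\ln8\cdot\E|R|$.
\item[(c)] For every fixed $R$ and $k\in R$, we have $\E_\mu[h(y-k)\kappa_y(R)]\le\frac14\E_\mu[h(y)\kappa_y(R)]$.
\item[(d)] For every $y$, $R$ and $k\notin R$, we have $\kappa_y(R)\le\kappa_{y-k}(R)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Differentiate the objective from $w$ towards the point mass at $R$. This gives
\begin{equation}\label{eq:kkt}
\E_{y\sim h}\big[\one[R\subseteq y]/Z(y)\big]\le(8q)^{|R|}\qquad\text{for all }R.
\end{equation}
Summing with weights $w(R)(8q)^{-|R|}$ gives $1$ on both sides. So equality holds whenever $w(R)>0$. It follows that $R$ has law $w$ and that $h_R(y\setminus R)=8^{-|R|}h(y)/Z(y)$. This gives (b). Applying \eqref{eq:kkt} to supersets of $R$ shows that $h_R$ is spread.

For (c) we may assume $w(R)>0$. For $y\supseteq R$ we have $\mu(y)\le2q\,\mu(y-k)$ and $Z(y)\ge Z(y-k)$. By \eqref{eq:kkt} for $R-k$,
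\[
\sum_{y\supseteq R}\mu(y)\frac{h(y-k)}{Z(y)}\le2q(8q)^{|R|-1}=\frac14\sum_{y\supseteq R}\mu(y)\frac{h(y)}{Z(y)} .
\]
Part (d) holds because $Z$ is monotone.
\end{proof}

We now alternate planting steps with observations. Suppose that each point $y$ has a distribution $P_y$ on a finite set of labels. Draw $y\sim h$ and independent labels $\ell_1,\ldots,\ell_r\sim P_y$. Define sets $R_0\subseteq R_1\subseteq\cdots\subseteq R_r\subseteq y$ and histories $\omega_i=(R_0,\ell_1,R_1,\ldots,\ell_i,R_i)$ as follows.
\begin{itemize}
\item $R_0$ is selected by the planting step for $h$.
\item $R_{i+1}\setminus R_i$ is selected from $y\setminus R_i$ by the planting step for the conditional density of $y\setminus R_i$ given $(\omega_i,\ell_{i+1})$.
\end{itemize}
After a history of probability zero we let $w$ be the point mass at $\emptyset$. Let $h_{\omega_i}$ be the conditional density of $y\setminus R_i$ given $\omega_i$. It is spread by Lemma~\ref{lem:plant}(a).

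For a label sequence $U$ and a sequence of sets $\mathbf R=(R_0,\ldots,R_r)$, let $\kappa_y(\mathbf R\mid U)$ be the product of the selection probabilities. The weights used in each step depend only on the history. So Lemma~\ref{lem:plant}(d) gives
\begin{equation}\label{eq:mono}
\kappa_y(\mathbf R\mid U)\le\kappa_{y-k}(\mathbf R\mid U)\qquad\text{whenever }k\notin R_r,
\end{equation}
and the same holds for initial segments of the process. The next lemma shows that the cost of the whole process is controlled by the labels alone, however many planting steps there are.

\begin{lemma}\label{lem:process}
Let $h_U(y)=h(y)P_y^{\otimes r}(U)$ and $B=\sum_U\En(h_U)$. Then $\E|R_r|\le4B$ and $\E\,\KL(h_{\omega_r})\le60B$.
\end{lemma}
\begin{proof}
Fix $k$, and let $\sigma(y,U)$ be the probability under $\kappa_y(\cdot\mid U)$ that $k\in R_r$. Thus
\[
\Pr[k\in R_r]=\sum_U\E_\mu[h_U(y)\sigma(y,U)].
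\]
Consider a history just before $R_i$ is selected, in which $k$ has not yet been selected. The unnormalized density of $y$ is the product of $h(y)$, the probabilities of the first $i$ labels, and the earlier selection probabilities. Apply Lemma~\ref{lem:plant}(c) to this density and to any selection containing $k$. On the left side the earlier selection probabilities are evaluated at $y-k$. By \eqref{eq:mono}, evaluating them at $y$ instead can only decrease that side. Now sum over $i$, the histories and the selections. Since the probabilities of the later labels sum to one at every point, we get
\[
\sum_U\E_\mu[h_U(y-k)\sigma(y,U)]\le\tfrac14\Pr[k\in R_r].
\]
The triangle inequality in $\ell_2$ with weights $\mu(y)\sigma(y,U)$, together with $\sigma\le1$, gives
\[
\tfrac12\sqrt{\Pr[k\in R_r]}\le\Big(\sum_U\En_k(h_U)\Big)^{1/2}.
\]
Squaring and summing over $k$ proves the first bound.

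For $\omega=(U,\mathbf R)$ put $F_\omega(y)=h_U(y)\kappa_y(\mathbf R\mid U)$. By homogeneity,
\[
\E\,\En(h_{\omega_r})=\sum_\omega\sum_{k\notin R_r}\En_k(F_\omega).
\]
Abbreviate $\kappa=\kappa_y(\mathbf R\mid U)$ and $\kappa'=\kappa_{y-k}(\mathbf R\mid U)$. By \eqref{eq:split}, with the roles of $y$ and $y-k$ exchanged,
\[
\big(\sqrt{F_\omega(y)}-\sqrt{F_\omega(y-k)}\big)^2\le2\kappa'\big(\sqrt{h_U(y)}-\sqrt{h_U(y-k)}\big)^2+2h_U(y)\big(\sqrt{\kappa'}-\sqrt\kappa\big)^2 .
\]
If $k\notin R_r$, then $(\sqrt{\kappa'}-\sqrt\kappa)^2\le\kappa'-\kappa$ by \eqref{eq:mono}. Over all such $\mathbf R$, the numbers $\kappa'$ sum to at most $1$ and the numbers $\kappa$ sum to $1-\sigma(y,U)$. Hence
\[
\E\,\En(h_{\omega_r})\le2B+2\E|R_r|\le10B .
\]
Lemma~\ref{lem:lsi} gives the second bound.
\end{proof}

When the goal is to bound the mean of a monotone function from below, only the positive part of the energy matters.

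\begin{lemma}\label{lem:onesided}
Let $h$ be a density, and let $G:\zo^n\to[0,1]$ be monotone and positive on the support of $h$. There is a set $R$ such that
\[
|R|+\ln\frac1{\E_\mu[G\mid R\subseteq y]}\le64\En^+(h)+\E_{y\sim h}\ln\frac1{G(y)} .
\]
\end{lemma}
\begin{proof}
Consider the densities $h'$ with $\En^+(h')\le\En^+(h)$ and $\E_{h'}\ln G\ge\E_h\ln G$. They form a nonempty compact set. Let $h^*$ maximize the expected size of $y$ over this set. We claim that $h^*$ is monotone.

Suppose it decreases along some edge in direction $k$. On each edge in that direction, replace the pair of values $u=(u_0,u_1)$ by
\[
\Pi u=\big(\min(u_0,\bar u),\max(u_1,\bar u)\big),\qquad\text{where }\bar u=(1-q)u_0+qu_1 .
\]
This moves mass upwards. So it strictly increases the expected size and does not decrease the mean of $\ln G$. It also leaves $\En_k^+$ unchanged.

For the other directions we use the argument of Crandall and Tartar \cite{CT80}. The map $\Pi$ preserves order and means, and commutes with multiplication by $t>0$. Hence for two pairs $u,v$,
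\[
\overline{(\Pi u-t\Pi v)_+}\le\overline{\Pi(\max(u,tv))-\Pi(tv)}=\overline{(u-tv)_+}.
\]
Combine this with the identity
\begin{equation}\label{eq:integral}
\big(\sqrt s-\sqrt{s'}\big)_+^2=\frac12\int_1^\infty(s-ts')_+\,t^{-3/2}\,dt .
\end{equation}
It follows that $\En_j^+$ does not increase for any $j\ne k$. This contradicts the choice of $h^*$ and proves the claim.

Thus $\En(h^*)=\En^+(h^*)\le\En^+(h)$. Apply one planting step to $h^*$. Lemma~\ref{lem:process} with $r=0$ gives $\E[|R|+\KL(h_R^*)]\le64\En^+(h)$. By \eqref{eq:gibbs} on each subcube, the required inequality holds on average over $R$.
\end{proof}

\subsection{Smoothing a monotone set}

We smooth by adding elements. Deleting a pivotal element could cost a factor of $p$, so the usual noise operator is not suitable here.

Let $A$ be nonempty and monotone, let $p\le1/4$, and put $a=a_p(A)$. For $q\in[p,1/2]$, let $H(y)$ be the probability that we obtain a point of $A$ by keeping each element of $y$ independently with probability $p/q$. Then $h=H/\mu_p(A)$ is a monotone density with respect to $\mu=\mu_q$, with support $A$. Define $b(y)\in[0,1]^n$ by
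\[
b_j(y)=1-\frac{h(y-j)}{h(y)}\quad\text{for }y\in A,\qquad b(y)=0\quad\text{for }y\notin A .
\]

\begin{lemma}\label{lem:smooth}
There is $q\in[p,e^\eps p]$ such that
\[
\E_{y\sim h}\sum_jb_j(y)=a,\qquad\E_{y\sim h}\ln\frac1{H(y)}\le\eps a,\qquad
V:=\sum_k\E_\mu\big[h(y-k)\,|b(y)-b(y-k)|^2\big]\le\frac a\eps .
\]
\end{lemma}
\begin{proof}
Treat $q$ as time. Start from $y_p=x\sim\mu_p$, and let each absent element join at rate $1/(1-q)$. Then $y_q\sim\mu_q$. Given $y_q$, the set $x$ contains each element of $y_q$ independently with probability $p/q$. Now condition on $x\in A$. Then $y_q$ has density $h$, and $b_j(y)$ is the probability that $j$ is pivotal for $x$ given $y_q=y$. This proves the first identity for every $q$.

The measures $\mu$, $h\mu$ and $b_jh\mu$ all evolve by the forward equation of this process. For $k\in y$, the flow of $\mu$ from $y'=y-k$ to $y$ is $\mu(y')/(1-q)=\mu(y)/q$. Consider
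\[
\Phi(q)=\E_{y\sim h}|b(y)|^2=\sum_{y\in A}\frac{|b(y)h(y)\mu(y)|^2}{h(y)\mu(y)} .
\]
The flow from $y'$ to $y$ contributes
\[
\frac{\mu(y)h(y')}q\Big(2\langle b(y),b(y')\rangle-|b(y)|^2-|b(y')|^2\Big)
\]
to its derivative. Hence $q\Phi'(q)=-V$. Since $\Phi(p)=a$ and $\Phi\ge0$, some $q\in[p,e^\eps p]$ has $V\le a/\eps$.

In the same way, the flow from $y'$ to $y$ contributes $-\mu(y)\phi(h(y'),h(y))/q$ to the derivative of $\KL(h)$. Therefore
\[
-q\frac{d}{dq}\KL(h)=\E_{y\sim h}\sum_k\big((1-b_k)\ln(1-b_k)+b_k\big)\le a .
\]
Finally, $\E_{y\sim h}\ln(1/H)=\ln(1/\mu_p(A))-\KL(h)$, and this is $0$ at $q=p$. So it is at most $\eps a$ throughout the interval.
\end{proof}

\subsection{Approximate certificates for monotone sets}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{th:main}]
If $a=0$, then $A$ is the whole cube, so assume $a>0$. We may also assume $p\le1/4$. Otherwise, replace each variable by an OR of several independent variables of bias at most $1/4$, chosen so that the OR has bias $p$. This does not increase the number of pivotal elements of any point. Setting a new variable to $1$ amounts to setting the original one to $1$.

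Take $q\le 1/2$, $H$, $h$ and $b$ from Lemma~\ref{lem:smooth}. Run the process of Lemma~\ref{lem:process} with $r=m$ and with probes of $b(y)$ as labels, so that $P_y=P_{b(y)}$.

\medskip\noindent\emph{Step 1: the cost of the process.}
We have $(\sqrt{h(y)}-\sqrt{h(y-k)})^2\le h(y)b_k(y)^2$. By \eqref{eq:split} and Lemma~\ref{lem:probe}(a),
\[
B\le2\E|b(y)|^2+4\eps^2V\le2a+4\eps a\le4a .
\]Put $D_i=\E\,\KL(h_{\omega_i})$. Lemma~\ref{lem:process} gives $\E|R_m|\le16a$ and $D_m\le240a$.

\medskip\noindent\emph{Step 2: predicting the biases by conjunctions.}
For a history $\omega_i$, let $\pi(\ell)=\Pr[\ell_{i+1}=\ell\mid\omega_i]$. Let $w_\ell$ and $Z_\ell$ be the distribution and the function used in the planting step that follows $(\omega_i,\ell)$. Conditioning on $\ell_{i+1}$ increases the expected relative entropy by $\E\ln(P_y(\ell_{i+1})/\pi(\ell_{i+1}))$. By Lemma~\ref{lem:plant}(b),
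\[
D_{i+1}-D_i=e_i-t_i\ln8,\qquad\text{where}\quad
e_i=\E\sum_\ell P_y(\ell)\ln\frac{P_y(\ell)}{\pi(\ell)Z_\ell(y)},\quad t_i=\E|R_{i+1}\setminus R_i| .
\]
Since $h_{\omega_i}$ is spread, $\E[Z_\ell(y)\mid\omega_i]\le1$ for each fixed $\ell$. Consequently
\begin{equation}\label{eq:ei}
e_i\ge\E\sum_\ell\phi\big(P_y(\ell),\pi(\ell)Z_\ell(y)\big)\ge0 .
\end{equation}
Telescoping and using $D_0\ge0$, we get
\[
\sum_{i<m}(e_i+t_i)\le D_m+(1+\ln8)\E|R_m|\le300a .
\]
Fix $i<m$ with $e_i+t_i\le300a/m$, and stop the process at $\omega_i$. For $j\in[n]$ and $R\subseteq[n]\setminus R_i$, define
\[
c_{j,R}=\frac{\pi(j)}{\delta}\,w_j(R)(8q)^{-|R|},\qquad
\lambda_j(y)=\sum_{R\subseteq y\setminus R_i}c_{j,R}=\frac{\pi(j)Z_j(y)}\delta .
\]
The coefficients $c_{j,R}$ depend only on $\omega_i$. Dividing \eqref{eq:ei} by $\delta$ gives
\begin{equation}\label{eq:predict}
\E\sum_j\phi\big(b_j(y)^2,\lambda_j(y)\big)\le300a/\eps^2 .
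\end{equation}

\medskip\noindent\emph{Step 3: choosing the restriction.}
Given $y$ and $\omega_i$, mark each pair $(j,R)$ with $R\subseteq y\setminus R_i$ independently with probability $1-\exp(-Mc_{j,R})$. Let $W_0$ be the union of $R_i$ and of the sets $R\cup\{j\}$ over all marked pairs. Let $\omega$ consist of $\omega_i$ and the set of marked pairs.

Since $h_{\omega_i}$ is spread, the probability that $(j,R)$ is marked given $\omega_i$ is at most $M\pi(j)w_j(R)/\delta$. Also $\E\sum_j\pi(j)\le\delta a$. By Lemma~\ref{lem:plant}(a), $\E\sum_{j,R}\pi(j)w_j(R)|R|\le t_i$. Hence
\begin{equation}\label{eq:size}
\E|W_0|\le16a+M(a+t_i/\delta)=O(Ma/\eps^2).
\end{equation}
On the other hand, $\Pr[j\notin W_0\mid y,\omega_i]\le e^{-M\lambda_j(y)}$. By Lemma~\ref{lem:probe}(b) and \eqref{eq:predict},
\begin{equation}\label{eq:missed}
\E\sum_{j\notin W_0}b_j(y)^2\le301\eps a .
\end{equation}

\medskip\noindent\emph{Step 4: the remaining positive energy.}
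Let $U$ be the sequence of the first $i$ labels, and let $h_U(y)=h(y)P_y^{\otimes i}(U)$. The unnormalized density of $y$ on the outcome $\omega$ is $F_\omega(y)=h_U(y)\tau_y(\omega)$. Here $\tau_y(\omega)$ is the probability of the selections and marks recorded in $\omega$, given $y$ and $U$.

For $k\notin W_0$ we have $\tau_y(\omega)\le\tau_{y-k}(\omega)$. For the selections this is \eqref{eq:mono}. For the marks, deleting $k$ leaves every marked pair available, and only removes factors $\exp(-Mc_{j,R})\le1$ that belong to unmarked pairs. Thus for $k\notin W_0$,
\[
\big(\sqrt{F_\omega(y)}-\sqrt{F_\omega(y-k)}\big)_+^2\le\tau_y(\omega)\big(\sqrt{h_U(y)}-\sqrt{h_U(y-k)}\big)^2 .
\]
For fixed $y$ and $U$, the numbers $\tau_y(\omega)$ sum to one. Apply \eqref{eq:split} and Lemma~\ref{lem:probe}(a) as in Step 1, and then \eqref{eq:missed}. We obtain
\begin{equation}\label{eq:positive}
\sum_\omega\sum_{k\notin W_0}\En_k^+(F_\omega)\le2\E\sum_{k\notin W_0}b_k(y)^2+4\eps^2V\le606\eps a .
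\end{equation}

\medskip\noindent\emph{Step 5: returning to $A$.}
Let $g_\omega$ be the conditional density of $y\setminus W_0$ given $\omega$. It is obtained by averaging $F_\omega/\Pr[\omega]$ over the coordinates in $W_0$. By \eqref{eq:integral}, each $\En_k^+$ is convex. So \eqref{eq:positive} implies $\E\,\En^+(g_\omega)\le606\eps a$.

For each $\omega$, apply Lemma~\ref{lem:onesided} to $g_\omega$ and $G(z)=H(z\cup W_0)$. Add the resulting set to $W_0$ and call the union $W$. Since $H(y\cup W_0)\ge H(y)$, Lemma~\ref{lem:smooth} gives
\[
\E\left[|W\setminus W_0|+\ln\frac1{\E_\mu[H\mid W\subseteq y]}\right]\le64\cdot606\,\eps a+\eps a .
\]
Moreover, $\E_\mu[H\mid W\subseteq y]\le\mu_p(A\mid W)$. Indeed, the random subset in the definition of $H$ has law $\mu_p$ outside $W$, and $A$ is monotone. Together with \eqref{eq:size}, this shows that
\[
\E|W|=O(Ma/\eps^2),\qquad\E\ln\frac1{\mu_p(A\mid W)}=O(\eps a).
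\]
Both random variables are non-negative. Hence for some outcome each is at most twice the bound on its mean. Rescaling $\eps$ by an absolute constant completes the proof.
\end{proof}

\section{Applications}\label{sec:applications}

We begin with the conjecture of Kahn and Kalai.

\begin{proof}[Proof of Corollary~\ref{cor:kk}]
Apply Theorem~\ref{th:main} with $\eps=\eta/(2C)$. Then $e^{-\eps a}\ge\mu^\eta$ and $|W|\le L\ln(1/\mu)$, where $L=2^{O(C^3/\eta^3)}$.

For the conjecture take $\eta=1/2$. Since $\mu^{1/2}>\mu$, the set $W$ is nonempty, and
\[
\frac{\mu_p(A\mid W)}{\mu}\ge\mu^{-1/2}\ge e^{|W|/(2L)}\ge e^{1/(2L)} .
\]
The last quantity exceeds $1$ and depends only on $C$.
\end{proof}

Read in the contrapositive, this is a sharp-threshold criterion. It applies however small the probability of the event is.

\begin{corollary}
There are absolute constants $c,r_0>0$ such that the following holds for $r\ge r_0$. Let $A$ be monotone, neither empty nor the whole cube, and let $0<p_0<p_1<1$. Suppose that $\mu_p(A\mid W)<\sqrt{\mu_p(A)}$ for all $p\in[p_0,p_1]$ and all $W$ with $|W|\le r\ln(1/\mu_p(A))$. Then
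\[
\ln\frac1{\mu_{p_1}(A)}\le\Big(\frac{p_0}{p_1}\Big)^{c(\ln r)^{1/3}}\ln\frac1{\mu_{p_0}(A)} .
\]
\end{corollary}
\begin{proof}
By Corollary~\ref{cor:kk} with $\eta=1/2$, we have $a_p(A)>c(\ln r)^{1/3}\ln(1/\mu_p(A))$ throughout the interval. By Russo's formula, the derivative of $\ln\ln(1/\mu_p(A))$ with respect to $\ln p$ is then at most $-c(\ln r)^{1/3}$. Integrating gives the claim.
\end{proof}

Finally, we return to the question of whether Boolean self-bounding functions have short certificates.

\begin{corollary}
Let $A\subseteq\zo^n$ be any nonempty set whose points have on average at most $a$ neighbors outside $A$. This holds, in particular, if the indicator of $A$ is $a$-self-bounding. For $\eta\in(0,1)$, all but an $\eta$ fraction of the points of $A$ lie in a subcube of codimension at most $2^{O(1/(\eps\eta)^3)}a$ in which $A$ has density at least $e^{-\eps a}$.
\end{corollary}
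\begin{proof}
Apply Theorem~\ref{th:uniform} to the indicator $f$ of $A$, with $\eps\eta/2$ in place of $\eps$. Both $|J|$ and $\ln(1/f_J(X))$ are non-negative. Apply Markov's inequality to each, with failure probability $\eta/2$.
\end{proof}

\section{Lower bounds for approximate certificates}

A conjunction of disjoint clauses shows that our bounds have the right form.

\begin{theorem}\label{th:lower}
For every sufficiently small $\eps$ there are monotone sets $A$, with $a=a_{1/2}(A)$ arbitrarily large, such that every subcube in which $A$ has density at least $e^{-\eps a}$ has codimension at least $2^{\Omega(1/\eps)}a$.
\end{theorem}
\begin{proof}
Let $k=\lfloor1/(5\eps)\rfloor$ and let $N$ be a positive integer. Let $A$ be the conjunction of $s=N2^k$ monotone clauses of width $k$ on disjoint variables. A satisfied clause has exactly one true variable with probability $k/(2^k-1)$. So $a=sk/(2^k-1)$, which lies between $Nk$ and $2Nk$.

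A subcube of codimension at most $s/2$ leaves at least $s/2$ clauses untouched. The density of $A$ in it is at most
\[
(1-2^{-k})^{s/2}\le e^{-N/2}\le e^{-a/(4k)}<e^{-\eps a}.
\]
The required codimension therefore exceeds $s/2\ge2^ka/(4k)$.
\end{proof}

\begin{remark}
Monotonicity is needed for bounds that are independent of $p$. Consider the set on which $\lceil a/p\rceil$ given coordinates all vanish. For small $p$ its measure is about $e^{-a}$, and $p$ times its total influence is about $a$ times its measure. Yet fixing $O(a)$ coordinates, to any values, increases its measure by a factor that tends to $1$ as $p\to0$.
\end{remark}

\end{document}
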